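\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pen}{\mathtt{Pen}}
\newcommand{\Reg}{\mathtt{Regret}}
\newcommand{\nl}[1]{\|#1\|_{\Lambda}}

\begin{document}
\title{An Optimal PAC Bound for Multi-task Federated Edge Learning on Every Network and for Every Set of Mixture Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-task federated edge learning, each device estimates its loss by a weighted average of the empirical losses of all devices. Mahara, Shruti, Bharath and Murthy gave a Probably Approximately Correct (PAC) bound for this estimate, uniform over a set $\Lambda$ of mixtures of devices. In this paper, the best possible bound in terms of the discrepancies, the sample sizes and a Rademacher complexity profile is found, up to universal constants. An algorithm that selects the weights from the data is presented. Its vector of errors is shown to be stochastically dominated by a constant multiple of $\rho+Z$. Here $\rho_k$ balances discrepancy against complexity at device $k$, and $Z_k=\min\{1,\min_j(d_{kj}+|g_j|/\sqrt{n_j})\}$ for independent complex Gaussians $g_j$. The resulting PAC bound contains no covering number and no union bound over devices. A matching lower bound is proved for every discrepancy metric, all sample sizes, every $\Lambda$ and every failure probability $\delta\le1/9$. The algorithm uses neither $\Lambda$ nor $\delta$, so one output is optimal for all of them. Weights fixed before seeing the data cannot attain the bound, even when tuned to $\Lambda$.
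\end{abstract}

\section{Introduction}
Edge devices in Federated Learning (FL) usually hold few samples, drawn from distributions that differ from one device to the next. A device that trains a personalised model can reduce its variance by borrowing data from similar devices, at the price of a bias. The network is then judged by a fairness criterion, such as the average loss, the largest loss, or the average over the worst tenth of the devices. Following \cite{mohri}, such a criterion is a maximum of weighted averages over a set $\Lambda$ of mixture weights. The MtFEEL framework \cite{mtfeel} combines these two ideas, and its main theorem bounds the true loss of the network by a weighted empirical loss plus error terms. This paper determines how small those terms can be made.

\subsection{Related Work and Motivation}
The bound in \cite[Theorem 1]{mtfeel} loses in two places. Its Rademacher term includes a supremum over the weights, so it is never smaller than the complexity of training on a single device. Its penalty also contains the logarithm of a covering number of $\Lambda$, which can be linear in the number $N$ of devices. Covers of $\Lambda$ come from \cite{mohri} and remain in use for personalised models \cite{tharakan}.

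The first loss is avoided by bounds for a single target device. Pooling of the nearest sources under known discrepancy bounds was analysed in \cite{crammer}, and general weights in \cite{bendavid,konstantinov,ding,deng}. For a class of VC dimension $V$, this approach and a union bound give an error at device $k$ of order
\begin{equation}\label{eq:union}
\sum_j\alpha_{kj}d_{kj}+\sqrt{\big(V+\log(N/\delta)\big)\sum_j\alpha_{kj}^2/n_j},
\end{equation}
where $\alpha_{kj}$ are the weights, $d_{kj}$ the discrepancies and $n_j$ the sample sizes. The closest optimality result is that of Even, Massouli\'e and Scaman \cite{even}. For convex losses and known bias bounds, they give matching upper and lower bounds on the expected error of a device, and they also treat averages of expected errors. Such results do not describe which devices fail \emph{together}, and this is what a general $\Lambda$ and a small $\delta$ depend on.

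A separate line of work drops the knowledge of the discrepancies. Guarantees for kernel losses are given in \cite{fermanian}, and limits on adaptation in \cite{hanneke,hannekexu}. That problem is not treated here.

\subsection{Contributions of the paper}
The contributions are (i) a stochastic bound on the joint law of all $N$ errors, which gives a PAC bound for every $\Lambda$ and $\delta$ (Theorem~\ref{thm:pac}), (ii) a lower bound that matches it on every network, without any clustering or dimension assumption (Theorem~\ref{thm:lower}), and (iii) a network on which every fixed choice of weights is worse by an unbounded factor (Proposition~\ref{prop:fixed}). Up to constants, the new bound is never larger than \eqref{eq:union} or the bound of \cite{mtfeel}, once a normalisation in the latter is corrected. The gain over \cite{mtfeel} can be polynomial in $N$. The gain over \eqref{eq:union} is the replacement of the term $\log(N/\delta)$ by the right quantity for each network and each $\Lambda$. The universal constants are large and have not been optimised.

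Several tools are borrowed. The algorithm uses Lepski's comparison of scales \cite{lepski} and the vertex cover rule of \cite{baryehuda}. The analysis uses sprinkling \cite{lss}, the variable splitting of \cite{bk}, a summability condition of Koteck\'y--Preiss type \cite{kp}, and Spinka's argument for unions of independent random sets \cite{spinka}. The lower bound builds on Assouad's method (see \cite{tsybakov}). The new ingredient is a hierarchy of cells which satisfies the summability condition in every metric. It allows the errors of the algorithm and the unavoidable errors to be compared with the same random vector.

Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:main} states the PAC bound. The algorithm is given in Sec.~\ref{sec:algo} and the lower bound in Sec.~\ref{sec:lower}. Sec.~\ref{sec:examples} contains examples, and Sec.~\ref{sec:conclusion} concludes. The proofs are in the appendices.

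\section{System Model}\label{sec:model}
There are $N$ devices, indexed by $[N]$, with error free links to a Base Station (BS). Device $k$ holds a set $S_k$ of $n_k\ge1$ samples $(x_{ka},y_{ka})$ from a distribution $\mathcal D_k$. All samples are independent. For $Q\subseteq[N]$, let $n(Q):=\sum_{j\in Q}n_j$, and let $n:=n([N])$. The models $h_w$ are indexed by a set $\mathcal W$, taken countable to avoid questions of measurability. The loss $l$ takes values in $[0,1]$; a loss bounded by $M$ is handled by rescaling.

Let $\cL_k(w):=\E_{\mathcal D_k}l(h_w(x),y)$, and let $\hL(w,S_k)$ be the corresponding sample mean. Let $\Delta_N$ be the probability simplex. For $W=(w_1,\dots,w_N)$, $\lambda\in\Delta_N$ and \emph{importance coefficients} $\alpha$ with rows in $\Delta_N$, the true and the estimated loss of the network are, as in \cite{mtfeel},
\[
\Phi_{W,\lambda}:=\sum_k\lambda_k\cL_k(w_k),\qquad
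\hat\Phi_{W,\lambda,\alpha}:=\sum_k\lambda_k\sum_j\alpha_{kj}\hL(w_k,S_j).
\]
Throughout, $\Lambda\subseteq\Delta_N$ is nonempty and compact. Define
\[
\nl{x}:=\max_{\lambda\in\Lambda}\sum_k\lambda_k|x_k|,\qquad
\Reg_\Lambda(W):=\max_{\lambda\in\Lambda}\sum_k\lambda_k\Big(\cL_k(w_k)-\inf_w\cL_k(w)\Big).
\]
The supremum norm over $\mathcal W$ is written $\|\cdot\|_\infty$. For random vectors or random sets, $X\preceq Y$ means that $\Prob[X\in\mathcal U]\le\Prob[Y\in\mathcal U]$ for every measurable increasing set $\mathcal U$.

\begin{assumption}[Discrepancy]\label{as:disc}
The BS knows a pseudometric $d$ on $[N]$ such that $\|\cL_k-\cL_j\|_\infty\le d_{kj}$ for all $k,j$.
\end{assumption}
The discrepancies of \cite{mtfeel} form such a pseudometric. Any table of upper bounds on them gives one after taking shortest paths. Let $B(k,r):=\{j:d_{kj}\le r\}$.

\section{Main Result - I}\label{sec:main}
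The bound is expressed through (i) a complexity profile, (ii) a critical radius, and (iii) a penalty.

\begin{definition}[Complexity profile]
A profile is a nonincreasing function $\varphi:\{1,2,\dots\}\to(0,1]$ such that $\varphi(1)=1$ and $\sqrt\nu\,\varphi(\nu)$ is nondecreasing. In particular, $\varphi(\nu)\ge\nu^{-1/2}$.
\end{definition}

\begin{assumption}[Rademacher complexity]\label{as:rad}
The BS knows a profile $\varphi$ such that, for every nonempty $Q\subseteq[N]$ and independent uniform signs $\sigma_{ja}$,
\[
\mathcal R(Q):=\E\sup_w\frac1{n(Q)}\sum_{j\in Q}\sum_{a=1}^{n_j}\sigma_{ja}\,l(h_w(x_{ja}),y_{ja})\le\varphi(n(Q)).
\]
\end{assumption}
The usual case is $\varphi(\nu)=\min\{1,\sqrt{V/\nu}\}$ with $V\ge1$, which covers VC classes and norm-bounded neural networks. Slower rates are also allowed.

\begin{definition}[Critical radius]
The critical radius of device $k$ is
\[
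\rho_k:=\min_{r\ge0}\max\{r,\varphi(n(B(k,r)))\}.
\]
\end{definition}
This is the familiar balance between bias and complexity \cite{crammer,even}. It follows directly from the definition that $n^{-1/2}\le\rho_k\le1$, that $|\rho_k-\rho_j|\le d_{kj}$, and that
\begin{equation}\label{eq:rho}
\varphi(n(B(k,\rho_k)))\le\rho_k\le\varphi(n(B(k,r)))\qquad\text{for }0\le r<\rho_k.
\end{equation}

\begin{definition}[Penalty]
Let $g_1,\dots,g_N$ be independent $\mathcal{CN}(0,1)$ variables, so that $\Prob[|g_j|>t]=e^{-t^2}$. Define
\[
Z_k:=\min\Big\{1,\ \min_j\Big(d_{kj}+\frac{|g_j|}{\sqrt{n_j}}\Big)\Big\},\qquad
\Pen(\Lambda,\delta):=\inf\{t:\Prob[\nl Z>t]\le\delta\}.
\]
\end{definition}
Suppose that the estimate of device $j$ had an error of size $|g_j|/\sqrt{n_j}$. Then $Z_k$ is the accuracy available to an oracle that sees these sizes and picks the best source for device $k$. The penalty does not involve the data or the model class, and it can be evaluated by simulation.

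\begin{theorem}[PAC bound]\label{thm:pac}
Let Assumptions \ref{as:disc} and \ref{as:rad} hold. Let $\hat\alpha$ be the output of Algorithm~\ref{alg:select}, and let $\mathrm{err}_k:=\|\cL_k-\sum_j\hat\alpha_{kj}\hL(\cdot,S_j)\|_\infty$. Then, for a universal constant $C\le1.6\times10^5$,
\begin{equation}\label{eq:dom}
\mathrm{err}\preceq C(\rho+Z).
\end{equation}
Consequently, for every $\Lambda$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:pac}
\big|\Phi_{W,\lambda}-\hat\Phi_{W,\lambda,\hat\alpha}\big|\le C\Big(\sum_k\lambda_k\rho_k+\Pen(\Lambda,\delta)\Big)
\quad\text{for all }W\text{ and all }\lambda\in\Lambda.
\end{equation}
On the same event, if each $\hat w_k$ minimises $\sum_j\hat\alpha_{kj}\hL(\cdot,S_j)$, then
\[
\Reg_\Lambda(\hat W)\le2C\big(\nl\rho+\Pen(\Lambda,\delta)\big).
\]
\end{theorem}
\emph{Proof:} See Appendix \ref{app:pac}. \qed

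For comparison, the error term of \cite[Theorem 1]{mtfeel} for fixed $\alpha$ and $M=1$ is
\begin{equation}\label{eq:source}
2\mathcal R_\Lambda+\sum_{k,j}\lambda_k\alpha_{kj}d_{kj}
+\sqrt{\frac N2\sum_{k,j}\frac{\lambda_k^2\alpha_{kj}^2}{n_j}\log\frac{|\Lambda_\epsilon|}{\delta}}+N\epsilon.
\end{equation}
Here $\Lambda_\epsilon\subseteq\Lambda$ is an $\epsilon$-cover in $\ell_1$. The term $\mathcal R_\Lambda$ is a Rademacher average with a supremum over both $W$ and $\alpha$, so $\mathcal R_\Lambda\ge\max_j\mathcal R(\{j\})$. The printed statement in \cite{mtfeel} has $n_j^2$ in place of $n_j$. That version cannot hold: for one device and one model with a Bernoulli loss, it gives deviations of order $1/n_1$. The normalisation in \eqref{eq:source} is the one that McDiarmid's inequality provides.

\begin{prop}[Comparison]\label{prop:compare}
Fix any $\alpha$, and put $b_k:=\sum_j\alpha_{kj}d_{kj}$ and $s_k:=(\sum_j\alpha_{kj}^2/n_j)^{1/2}$.
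\begin{enumerate}
\item[(a)] The profile $\varphi(\nu)=\max\{\nu^{-1/2},\max_j\mathcal R(\{j\})\}$ always satisfies Assumption~\ref{as:rad}. For this profile or any smaller one,
\[
\nl\rho+\Pen(\Lambda,\delta)\le\mathcal R_\Lambda+4\nl b+2\nl s\Big(1+\sqrt{2\log(2|\Lambda_\epsilon|/\delta)}\Big)+\epsilon.
\]
\item[(b)] If $\varphi(\nu)\le\sqrt{V/\nu}$, then
\[
\nl\rho+\Pen(\Lambda,\delta)\le4\big\|b+s\sqrt{V+\log(N/\delta)}\big\|_\Lambda.
\]
\end{enumerate}
\end{prop}
\emph{Proof:} See Appendix \ref{app:compare}. \qed

By Cauchy--Schwarz, $\sum_k\lambda_ks_k\le(N\sum_k\lambda_k^2s_k^2)^{1/2}$. So for $\delta\le1/2$ the new rate is at most a constant times the maximum of \eqref{eq:source} over $\Lambda$, for all $\alpha$ and $\epsilon$ at once. Part (b) says the same about \eqref{eq:union}. For $N$ identical devices the new rate is $O(\sqrt{(V+\log(1/\delta))/n})$, whereas \eqref{eq:source} stays above the complexity of a sample of size $n/N$.

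\section{Multiscale Pooling Algorithm}\label{sec:algo}
The algorithm has two parts. First, the devices are grouped into cells at several scales, without using the data. Then the data are used to choose one cell for each device.

\subsection{Construction of the Cells}
For $i\ge0$, let $r_i:=130^{-i}$ and $A_i:=\{k:\rho_k\le r_i\}$. Then $A_0=[N]$. Let $I$ be the last level with $A_I\ne\emptyset$; note that $I=O(\log n)$. In a graph, $\cN[\cdot]$ denotes the closed neighbourhood. All ties are broken by a fixed rule.

\begin{algo}[Cells]\label{alg:cells}
For $i=I,I-1,\dots,0$, with $r=r_i$:
\begin{enumerate}
\item The \emph{pieces} are the cells of level $i+1$ (none if $i=I$), together with a singleton for each device outside those cells.
\item Choose a maximal set $X\subseteq A_i$ with pairwise distances greater than $3r$. Attach each piece at distance at most $4r$ from $X$ to a nearest point of $X$. The union of the pieces attached to one point is an \emph{atom}.
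\item Join two atoms if both meet $B(k,r)$ for some $k\in A_i$. Scan the atoms in order of decreasing degree. Make an atom a \emph{centre} if no earlier centre is within graph distance $4$.
\item Assign to each centre $x$ its \emph{core} $\cN[x]$. Assign every remaining atom to a centre of largest degree among those within graph distance $5$. The union of the atoms assigned to one centre is a \emph{cell of level $i$}.
\end{enumerate}
\end{algo}

Cells of different levels are regarded as different even if they contain the same devices. The \emph{mass} of a cell $v$ of level $i$ is $m_v:=r_i^2\,n(v)$, and $m(\gamma):=\sum_{v\in\gamma}m_v$ for a set $\gamma$ of cells. For $k\in A_i$, let $H_i(k)$ be the set of cells of level $i$ that meet $B(k,r_i)$. Two distinct cells are \emph{adjacent} if they belong to a common $H_i(k)$. They \emph{touch} if they are adjacent or share a device. A \emph{descendant} of $v$ is a cell of a larger level contained in $v$.

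\begin{prop}[Properties of the cells]\label{prop:cells}\hfill
\begin{enumerate}
\item[(a)] The cells of level $i$ are disjoint and cover $B(k,r_i)$ for all $k\in A_i$. Each cell of level $i+1$ lies in a cell of level $i$.
\item[(b)] A cell $v$ of level $i$ has diameter at most $130r_i$, and $\varphi(n(v))\le r_i$. Hence $m_v\ge1$. Its descendants have total mass at most $10^{-4}m_v$.
\item[(c)] For every cell $v$, $\ \sum_{u\text{ touching }v}e^{-m_u}\le m_v$.
\item[(d)] For every cell $v$, $\ \sum_{\gamma\ni v}e^{-2m(\gamma)}\le e^{-m_v}$, where $\gamma$ ranges over the connected sets of the touching graph.
\end{enumerate}
\end{prop}
\emph{Proof:} See Appendix \ref{app:cells}. \qed

Part (c) takes the place of a dimension assumption. The number of neighbours of a cell is not bounded by a constant, but only a few of them, relative to $m_v$, can be light.

\subsection{Selection of the Importance Coefficients}
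For a cell $v$, let $\hL_v:=\sum_{j\in v}\frac{n_j}{n(v)}\hL(\cdot,S_j)$ be its pooled empirical loss.

\begin{algo}[Selection]\label{alg:select}\hfill
\begin{enumerate}
\item Two adjacent cells $u,v$ of level $i$ are in \emph{conflict} if $\|\hL_u-\hL_v\|_\infty>274r_i$.
\item Give each cell $v$ a budget $m_v$. For each conflict in turn, subtract the smaller of the two remaining budgets from both. Let $\hat K$ be the set of cells whose budget reaches zero.
\item For each device $k$, let $v_0$ be the cell of level $0$ containing $k$. For $i=1,2,\dots$, as long as $k\in A_i$, pick $v_i\in H_i(k)\setminus\hat K$ and accept it if $\|\hL_{v_i}-\hL_{v_{i-1}}\|_\infty\le415r_{i-1}$. Stop if there is no such cell or if it is not accepted.
\item Let $v$ be the last accepted cell, or $v_0$ if there is none. Set $\hat\alpha_{kj}:=n_j/n(v)$ for $j\in v$, and $\hat\alpha_{kj}:=0$ otherwise.
\end{enumerate}
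\end{algo}

\emph{Note:} The data enter only through the empirical discrepancies $\|\hL_u-\hL_v\|_\infty$, which are pooled versions of the quantities estimated in \cite[Algorithm 1]{mtfeel}. They are assumed to be evaluated exactly, which can be hard for non-convex classes. All other steps take time polynomial in $N$ and $\log n$.

\section{Main Result - II}\label{sec:lower}
The next theorem shows that Theorem~\ref{thm:pac} cannot be improved on any network by more than a constant factor. The competing learner may be randomised, may see all raw samples, and may know $d$, $\Lambda$ and $\delta$.

\begin{theorem}[Optimality]\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every profile $\varphi$ and every $n$, there is a finite model class, with loss in $[0,1]$, that satisfies Assumption~\ref{as:rad} under all distributions. For this class, take any $n_1,\dots,n_N$ with sum $n$, any pseudometric $d$, any $\Lambda$, any $\delta\in(0,1/9]$ and any learner $\hat W$. Then there are distributions satisfying Assumption~\ref{as:disc} under which
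\[
\Prob\Big[\Reg_\Lambda(\hat W)\ge c\big(\nl\rho+\Pen(\Lambda,\delta)\big)\Big]>\delta.
\]
\end{theorem}
\emph{Proof:} See Appendix \ref{app:lower}. \qed

The minimax regret at confidence $1-\delta$ under Assumptions \ref{as:disc} and \ref{as:rad} is therefore
\[
\Theta\big(\nl\rho+\Pen(\Lambda,\delta)\big).
\]
The same is true of the width of a two-sided PAC bound. Indeed, suppose that some estimate is within $t$ of $\Phi_{W,\lambda}$ for all $W$ and all $\lambda\in\Lambda$. Choose admissible distributions whose loss is within $t$ of this estimate, and output their optimal models. The regret is then at most $4t$.

The term $\nl\rho$ is optimal in the worst case over classes with profile $\varphi$; a particular class may be easier. When the penalty exceeds a large constant times $\nl\rho$, the proof uses only two constant classifiers.

\section{Examples}\label{sec:examples}
\subsection{Average over the Worst Devices}
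Let $\Lambda=\{\lambda\in\Delta_N:\max_k\lambda_k\le1/(\beta N)\}$ with $1/N\le\beta\le1$. This criterion averages over the worst fraction $\beta$ of the devices. Suppose that $\varphi(\nu)\le\sqrt{V/\nu}$ and that $n(B(k,r))\ge n_0r^p$ for all $k$ and $r\le1$. Then $\rho_k\le(V/n_0)^{1/(p+2)}$ and $\Prob[Z_k>2r]\le e^{-n_0r^{p+2}}$. With $Y_k:=n_0(Z_k/2)^{p+2}$,
\[
\E\nl Y\le\log\frac1\beta+\frac1{\beta N}\sum_k\E\Big(Y_k-\log\frac1\beta\Big)_+\le\log\frac e\beta.
\]
Jensen's inequality and \eqref{eq:dom} give
\[
\E\nl{\mathrm{err}}=O\Big(\Big(\frac{V+\log(1/\beta)}{n_0}\Big)^{1/(p+2)}\Big).
\]
No factor depending on $N$ appears, and the same $\hat\alpha$ serves every $\beta$.

\subsection{Fixed Importance Coefficients}
The bounds \eqref{eq:union} and \eqref{eq:source} concern coefficients that do not depend on the samples. No sharper analysis of such coefficients can give \eqref{eq:dom}.

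\begin{prop}\label{prop:fixed}
For every even $N\ge4$ and every sufficiently large $\nu$, there are a network of $N$ devices, a class of two models and a set $\Lambda$ such that $\E\nl{\rho+Z}\le3/\sqrt\nu$, while for every fixed $\alpha$ some admissible distributions give
\[
\E\sup_{W,\,\lambda\in\Lambda}\big|\Phi_{W,\lambda}-\hat\Phi_{W,\lambda,\alpha}\big|\ge c'\,\frac{(\log N)^{1/4}}{\sqrt\nu}.
\]
Here $c'>0$ is universal.
\end{prop}
\emph{Proof:} See Appendix \ref{app:fixed}. \qed

\section{Conclusions}\label{sec:conclusion}
The PAC bound of multi-task federated edge learning was replaced by one that is optimal, up to universal constants, for every network, complexity profile, set of mixture weights and failure probability at most $1/9$. A single choice of importance coefficients attains it for all mixture sets and confidence levels. Known bounds on the discrepancies and error free links were assumed, and the convergence results of \cite{mtfeel} for signed gradients were not addressed. Practical constants, and the exact rate for each individual model class, remain open.

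\appendices
\section{Proof of Theorem \ref{thm:pac}}\label{app:pac}
Let $\mathrm{Ber}(p_v)$ denote a random set that contains each element $v$ independently with probability $p_v$. The following standard fact is used repeatedly. Reveal a random subset of a finite set one element at a time. If the conditional probability of containing $v$ is always at most $p_v$, then the set is $\preceq\mathrm{Ber}(p_v)$. The same holds with both inequalities reversed. This follows by generating the two sets from the same uniform variables.

For a set $T$ of cells, define the vector $F(T)$ by
\begin{equation}\label{eq:F}
F_k(T):=\max\{r_i:\ k\in A_i,\ H_i(k)\subseteq T\},\qquad\max\emptyset:=0.
\end{equation}
It is increasing in $T$. Call a cell $v$ of level $i$ \emph{bad} if $\|\hL_v-\E\hL_v\|_\infty>6r_i$, and let $K$ be the set of bad cells. By symmetrisation and Proposition~\ref{prop:cells}(b), each of the two one-sided suprema has mean at most $2r_i$. McDiarmid's inequality \cite{blm} then gives
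\begin{equation}\label{eq:bad}
\Prob[v\in K]\le2e^{-2n(v)(4r_i)^2}\le e^{-31m_v}.
\end{equation}

\emph{Step 1: a deterministic bound.} Let $u\in H_i(k)\setminus K$. Every device of $u$ is within $131r_i$ of $k$, so $\|\hL_u-\cL_k\|_\infty\le137r_i$. It follows that every conflict involves a cell of $K$. By step 2 of Algorithm~\ref{alg:select}, every conflict also involves a cell of $\hat K$.

Call level $i\ge1$ \emph{safe} for $k$ if $k\in A_i$ and $H_i(k)$ contains a cell $u\notin K\cup\hat K$. Any cell $v_i\in H_i(k)\setminus\hat K$ then equals $u$, or is adjacent to $u$ and not in conflict with it. Hence
\[
\|\hL_{v_i}-\cL_k\|_\infty\le(274+137)r_i=411r_i.
\]
This inequality holds trivially for $i=0$. Let $i^*\ge0$ be the largest index such that levels $1,\dots,i^*$ are safe for $k$. Since $411(r_{i-1}+r_i)\le415r_{i-1}$, the cells $v_1,\dots,v_{i^*}$ are accepted. Later acceptances move the estimate by at most $415\sum_{i\ge i^*}r_i\le419r_{i^*}$. Thus $\mathrm{err}_k\le830r_{i^*}$.

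Level $i^*+1$ is not safe, so either $\rho_k>r_{i^*+1}$ or $F_k(K\cup\hat K)\ge r_{i^*+1}$. Therefore
\begin{equation}\label{eq:det}
\mathrm{err}\le830\cdot130\,\big(\rho+F(K\cup\hat K)\big).
\end{equation}
Steps 2--5 show that $F(K\cup\hat K)\preceq\sqrt2Z$.

\emph{Step 2: the structure of $K\cup\hat K$.} A \emph{polymer} is a nonempty set of cells that is connected under adjacency. All its cells have the same level. A polymer $\gamma$ is \emph{$T$-dense} if $m(\gamma\cap T)\ge m(\gamma)/3$.

Let $\gamma$ be a component of $K\cup\hat K$ under adjacency. Let $y$ be the sum of the amounts subtracted at the conflicts that involve a cell of $\gamma\cap\hat K$, each conflict counted once. These conflicts exhaust the budgets of $\gamma\cap\hat K$, so $m(\gamma\cap\hat K)\le2y$. Each of them involves a cell of $K$, and that cell lies in $\gamma$. Budgets never become negative, so $y\le m(\gamma\cap K)$. Hence $m(\gamma)\le3m(\gamma\cap K)$, and $K\cup\hat K$ is a union of pairwise disjoint $K$-dense polymers.

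\emph{Step 3: dependence between levels.} Let $p_v:=e^{-25m_v}$, and let $K'$ be the union of $K$ and an independent $\mathrm{Ber}(p_v)$ set. Reveal $K'$ from level $I$ down to level $0$. It is shown by induction that the conditional probability of $v\in K'$ always lies in $[p_v,2p_v]$.

The lower bound is due to the independent set. For the upper bound, note that an earlier cell is either a descendant of $v$ or shares no device with $v$. The statuses of the latter cells are independent of the data in $v$ and of the statuses of its descendants, so they can be dropped from the conditioning. By the induction hypothesis and $1-2p_u\ge p_u$, each pattern of statuses of the descendants $u$ has probability at least $\prod_up_u$. This product is at least $e^{-m_v}$ by Proposition~\ref{prop:cells}(b). By \eqref{eq:bad}, the conditional probability of $v\in K$ is at most $e^{-30m_v}\le p_v$. This completes the induction, and gives
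\begin{equation}\label{eq:K}
K\preceq\mathrm{Ber}(e^{-24m_v}).
\end{equation}

\emph{Step 4: dependence between polymers.} Fix an increasing set $\mathcal U\subseteq\mathbb R^N$. Let $\mathcal E(T)$ be the event that some family of pairwise disjoint $T$-dense polymers has a union $S$ with $F(S)\in\mathcal U$. This event is increasing in $T$. By Step 2 and \eqref{eq:K},
\[
\Prob[F(K\cup\hat K)\in\mathcal U]\le\Prob[\mathcal E(T)],\qquad T\sim\mathrm{Ber}(e^{-24m_v}).
\]
Give each polymer its own copy of the indicator of $\{v\in T\}$ for each of its cells $v$, and decide its density from these copies. At first all copies for a given $v$ are equal. They are now made independent, one cell $v$ at a time.

This does not decrease the probability of $\mathcal E$. To see this, condition on the variables of all other cells. If $\mathcal E$ holds when all copies for $v$ are zero, then it holds surely. Otherwise, since a disjoint family reads at most one copy for $v$, there is a set of copies such that $\mathcal E$ holds exactly when at least one of them equals $1$. That is at least as likely for independent copies as for equal ones.

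At the end, the polymers are dense independently. A union bound over the subsets of $\gamma$ shows that $\gamma$ is dense with probability at most $2^{|\gamma|}e^{-8m(\gamma)}\le e^{-7m(\gamma)}$. Let $\Gamma$ be this independent family of dense polymers. Since $F$ is increasing,
\begin{equation}\label{eq:Gamma}
F(K\cup\hat K)\preceq F\big(\textstyle\bigcup\Gamma\big).
\end{equation}

\emph{Step 5: from polymers to devices.} This step adapts the argument of \cite{spinka}. Let $\Omega:=[N]\times\{0,\dots,I\}$, and let $q_\omega:=e^{-n_jr_t^2}$ for $\omega=(j,t)$. For a polymer $\gamma$ of level $i$, let $D_\gamma$ be the set of $(j,t)\in\Omega$ such that $j$ lies in a cell of $\gamma$ and $t\ge i$. Take $U_0\sim\mathrm{Ber}(q_\omega)$ independent of $\Gamma$, and put $U:=U_0\cup\bigcup_{\gamma\in\Gamma}D_\gamma$. Since $\sum_{t\ge i}r_t^2\le2r_i^2$, one has $\Prob[D_\gamma\subseteq U_0]\ge e^{-2m(\gamma)}$.

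Fix $\omega=(j,t)$. Let $E$ be the event that $U$ shows a given pattern on $\Omega\setminus\{\omega\}$, and let $E_\gamma$ be the event that $U\cup D_\gamma$ shows it. The event $E_\gamma$ depends neither on whether $\gamma\in\Gamma$ nor on $U_0\cap D_\gamma$. Thus
\[
\Prob[E,\ \gamma\in\Gamma]=\Prob[\gamma\in\Gamma]\,\Prob[E_\gamma],\qquad
\Prob[E]\ge\Prob[D_\gamma\subseteq U_0]\,\Prob[E_\gamma],
\]
and so $\Prob[\gamma\in\Gamma\mid E]\le e^{-5m(\gamma)}$.

If $\omega\in D_\gamma$, then $\gamma$ contains a cell $v\ni j$ of level at most $t$. These cells are nested. Each has mass at least $\max\{1,n_jr_t^2\}$, and successive masses grow by a factor of at least $130^2$. Proposition~\ref{prop:cells}(d) gives
\[
\sum_{\gamma:\,\omega\in D_\gamma}e^{-5m(\gamma)}\le\sum_ve^{-4m_v}\le q_\omega\sum_ve^{-3m_v}\le\frac{q_\omega}2.
\]
The event $\{\omega\in U_0\}$ is independent of $E$ and $\Gamma$ jointly. Therefore
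\[
\Prob[\omega\in U\mid E]\le1-(1-q_\omega)(1-q_\omega/2)\le\sqrt{q_\omega},
\]
where the last step is the inequality $3x-x^3\le2$ at $x=\sqrt{q_\omega}$. Hence $U\preceq\mathrm{Ber}(\sqrt{q_\omega})$.

Let $a_j(U)$ be the largest $r_i$, $i\le I$, such that $(j,t)\in U$ for all $i\le t\le I$, and $0$ if there is none. If $F_k(\bigcup\Gamma)=r_i$, then $a_j(U)\ge r_i$ for all $j\in B(k,r_i)$, by Proposition~\ref{prop:cells}(a). Consequently
\[
F_k\big(\textstyle\bigcup\Gamma\big)\le\min\big\{1,\min_j(d_{kj}+a_j(U))\big\}.
\]
The right side is increasing in $U$. Under $\mathrm{Ber}(\sqrt{q_\omega})$, the $a_j$ are independent and satisfy $\Prob[a_j\ge x]\le e^{-n_jx^2/2}$ for all $x>0$. This is the tail of $\sqrt2|g_j|/\sqrt{n_j}$. Thus $F(\bigcup\Gamma)\preceq\sqrt2Z$. Together with \eqref{eq:det} and \eqref{eq:Gamma}, this proves \eqref{eq:dom} with $C=830\cdot130\sqrt2$.

\emph{Step 6: the PAC bound.} The left side of \eqref{eq:pac} is at most $\sum_k\lambda_k\mathrm{err}_k$. So \eqref{eq:pac} follows by applying \eqref{eq:dom} to the increasing set
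\[
\Big\{x:\ \max_{\lambda\in\Lambda}\sum_k\lambda_k(x_k-C\rho_k)>C\,\Pen(\Lambda,\delta)\Big\}.
\]
The regret bound follows because the excess loss of $\hat w_k$ is at most $2\,\mathrm{err}_k$. \qed

\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}
Let $Q_k:=B(k,2b_k)$. Markov's inequality gives $\sum_{j\in Q_k}\alpha_{kj}\ge1/2$, and Cauchy--Schwarz then gives $n(Q_k)\ge1/(4s_k^2)$. The variable $E_k:=n(Q_k)\min_{j\in Q_k}|g_j|^2/n_j$ is exponential with mean one, and
\begin{equation}\label{eq:bs}
\rho_k\le2b_k+\varphi(n(Q_k)),\qquad Z_k\le2b_k+2s_k\sqrt{E_k}.
\end{equation}
Part (b) follows, since $\varphi(n(Q_k))\le2s_k\sqrt V$ and $\Prob[\max_kE_k>\log(N/\delta)]\le\delta$.

For part (a), subadditivity of the supremum gives $\mathcal R(Q)\le\max_j\mathcal R(\{j\})$, so the stated profile is valid. By \eqref{eq:bs}, $\rho_k\le\mathcal R_\Lambda+2b_k+2s_k$. For fixed $\lambda$, let $X_\lambda:=\sum_k\lambda_ks_k\sqrt{E_k}/\sum_k\lambda_ks_k$. Jensen's inequality gives $\E e^{X_\lambda^2/2}\le2$. Hence, with probability at least $1-\delta$, $X_\lambda^2\le2\log(2|\Lambda_\epsilon|/\delta)$ for all $\lambda\in\Lambda_\epsilon$. Since $Z_k\le1$, passing from $\Lambda_\epsilon$ to $\Lambda$ adds at most $\epsilon$ to the maximum of $\sum_k\lambda_kZ_k$. \qed

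\section{Proof of Proposition \ref{prop:cells}}\label{app:cells}
\emph{Parts (a) and (b).} The proof is by induction from level $I$ down, with the added claim that each cell of level $i$ meets $A_i$. Let $r=r_i$. The pieces partition $[N]$ and have diameter at most $130r_{i+1}=r$.

By maximality, every point of $A_i$ is within $3r$ of $X$. So every piece that meets $B(k,r)$ for some $k\in A_i$ is attached. This includes every cell of level $i+1$, because it meets $A_{i+1}\subseteq A_i$. Every atom is within graph distance $4$ of a centre, and is therefore assigned. This proves (a).

A piece that meets $B(x,r)$, $x\in X$, lies in $B(x,2r)$. It is thus farther than $r$ from the other points of $X$, and is attached to $x$. So the atom of $x$ contains $B(x,r)$ and lies in $B(x,5r)$. In particular, it meets $A_i$. By \eqref{eq:rho}, every atom $y$ satisfies $\varphi(n(y))\le r$, and hence $r^2n(y)\ge1$. The same holds for cells, and $m_v$ is at least the number of atoms in $v$.

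The points of $X$ belonging to two joined atoms are at most $12r$ apart. A cell therefore lies within $5\cdot12r+5r=65r$ of the point of its centre, which gives the diameter bound. Finally, the descendants of $v$ at level $i+t$ are disjoint subsets of $v$, so their total mass is at most $130^{-2t}m_v$. Summing over $t\ge1$ completes (b).

\emph{Part (c).} Fix an atom $y$. By the order of the scan, there is a centre $x$ within graph distance $4$ of $y$ with $|\cN[x]|\ge|\cN[y]|$. This centre is within distance $5$ of every atom of $\cN[y]$. So an atom of $\cN[y]$ that lies in no core is assigned to a cell with at least $|\cN[y]|$ atoms. There are at most $|\cN[y]|$ such cells. Moreover, $\cN[y]$ meets at most one core, since centres are at distance at least $5$. Therefore
\[
\sum_{u\text{ containing an atom of }\cN[y]}\frac1{m_u}\le2,
\]
where $u$ ranges over the cells of the level of $y$.

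A cell adjacent to $v$ contains an atom joined to an atom of $v$. Sum the last inequality over the at most $m_v$ atoms of $v$, and use $e^{-t}\le1/(et)$. This shows that the adjacent cells contribute at most $(2/e)m_v$ to the sum in (c). The descendants of $v$ contribute at most their total mass $10^{-4}m_v$. The cells containing $v$ at smaller levels contribute at most $\sum_{t\ge1}e^{-130^{2t}}\le10^{-4}m_v$. The total is less than $m_v$.

\emph{Part (d).} Let $\Sigma_v^{(s)}$ be the sum in (d) restricted to sets of at most $s$ cells, so that $\Sigma_v^{(0)}=0$. Removing $v$ from a connected set leaves components, each of which contains a cell touching $v$. Label each component by the first such cell. By induction on $s$ and part (c),
\[
\Sigma_v^{(s)}\le e^{-2m_v}\prod_{u\text{ touching }v}\big(1+\Sigma_u^{(s-1)}\big)
\le\exp\Big(-2m_v+\sum_{u\text{ touching }v}e^{-m_u}\Big)\le e^{-m_v}.
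\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
A model class is constructed first. Two priors on the distributions then give the two terms. A lower bound on a probability averaged over a prior holds for at least one instance in its support.

\emph{Step 1: the class.} For $0\le\ell\le\lceil\log_2n\rceil$, let $\nu_\ell\ge1$ be the largest integer $\nu\le n$ with $\varphi(\nu)\ge2^{-\ell}$. The label is $y\in\{\pm1\}$, and the features are $x_{\ell,s}\in\{\pm1\}$ for $1\le s\le2^{8\nu_\ell}$. The loss is $l(a,y)=(1-ay)/2$. The models are the constants $\pm1$ and the maps $h_{\ell,s}(x)=2^{-\ell}x_{\ell,s}/6$. This is a variant of the classical set of orthogonal vectors of lengths $1/\sqrt{\log s}$ (see \cite{talagrand}). With $u_{\ell,s}:=yx_{\ell,s}$, the loss of $h_{\ell,s}$ is $1/2-2^{-\ell}u_{\ell,s}/12$.

Fix any $\nu$ sample points. The additive constant $1/2$ contributes zero to the Rademacher average. The two constant models contribute at most $1/(2\sqrt\nu)$. Let $X_\ell$ be the maximum over $s$ of the signed sample mean of $-2^{-\ell}u_{\ell,s}/12$. The maximal inequality for finite classes and the two monotonicity properties of $\varphi$ give
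\[
0\le\E X_\ell\le\frac{2^{-\ell}}{12}\min\Big\{1,4\sqrt{\frac{\nu_\ell}\nu}\Big\}
\le\frac{\varphi(\nu_\ell)}3\min\Big\{1,\sqrt{\frac{\nu_\ell}\nu}\Big\}\le\frac{\varphi(\nu)}3.
\]
By the Efron--Stein inequality \cite{blm}, $X_\ell$ has standard deviation at most $2^{-\ell}/(12\sqrt\nu)$. So $\E(\max_\ell X_\ell)_+\le\varphi(\nu)/3+1/(6\sqrt\nu)$. The total is at most $\varphi(\nu)$, and Assumption~\ref{as:rad} holds under all distributions.

\emph{Step 2: the critical radius.} Choose $\ell(k)$ with $\rho_k/2<2^{-\ell(k)}\le\rho_k$, and put $f_k(j):=(2^{-\ell(k)}/12-d_{kj})_+$. By \eqref{eq:rho},
\begin{equation}\label{eq:few}
n(B(k,\rho_k/2))\le\nu_{\ell(k)}.
\end{equation}
Independently for each $k$, draw $\pi_k$ uniformly from the indices $(\ell(k),s)$. At device $j$, let $y$ be uniform, and let the $u_{\ell,s}$ be independent of $y$ and of each other, with means
\[
12\cdot2^\ell\max\{f_k(j):\pi_k=(\ell,s)\}\in[0,1].
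\]
The constant models have loss $1/2$, and $h_{\ell,s}$ has loss $1/2-\max\{f_k(j):\pi_k=(\ell,s)\}$. These losses are $1$-Lipschitz in $j$, so Assumption~\ref{as:disc} holds.

Fix $k$ and $k'$, and condition on all $\pi_j$ with $j\ne k'$. Let $P_0$ be the law of the data when $k'$ is omitted from the maxima, and let $P_s$ be the law when $\pi_{k'}=(\ell(k'),s)$. Passing from $P_0$ to $P_s$ can only raise the nonnegative mean of one coordinate, and only at devices in $B(k',\rho_{k'}/2)$. This multiplies the probability of each affected sample by at most $2$. By \eqref{eq:few}, $P_s\le2^{\nu_{\ell(k')}}P_0$. Averaging over $s$ gives
\[
\Prob[\hat w_k=\pi_{k'}]\le2^{-7\nu_{\ell(k')}}.
\]

Let $G_k:=\{k':f_{k'}(k)>0\}$, which contains $k$. Since $\rho$ is $1$-Lipschitz, each $k'\in G_k$ satisfies $d_{kk'}<\rho_k/11$ and $\rho_k\le13\rho_{k'}/12$. Hence $G_k\subseteq B(k',\rho_{k'}/2)$, and $|G_k|\le\nu_{\ell(k')}$ by \eqref{eq:few}. It follows that
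\[
\Prob[\hat w_k=\pi_{k'}\text{ for some }k'\in G_k]\le|G_k|\,2^{-7|G_k|}\le1/128.
\]
Outside this event, $\hat w_k$ has loss $1/2$ at device $k$, so its excess loss is at least $f_k(k)\ge\rho_k/24$. Take $\lambda$ attaining $\nl\rho$, and apply Markov's inequality to the sum of $\lambda_k\rho_k$ over the devices at which the event occurs. This gives
\begin{equation}\label{eq:lb1}
\Prob\big[\Reg_\Lambda(\hat W)\ge\nl\rho/48\big]\ge63/64.
\end{equation}

\emph{Step 3: a prior with erasures.} In Steps 3 and 4, components and neighbourhoods refer to the touching graph. Let $T^+$ contain each cell $v$ independently with odds $\Prob[v\in T^+]/\Prob[v\notin T^+]=e^{-2m_v}$. For a component $\gamma$ of $T^+$, define
\[
f_\gamma(j):=\max\{(r_i-d_{kj})_+:\ k\in A_i,\ H_i(k)\subseteq\gamma\}.
\]
This function is $1$-Lipschitz with values in $[0,1]$. If $f_\gamma(j)>0$, then $j$ lies in a cell of $\gamma$ whose level $i$ satisfies $r_i\ge f_\gamma(j)$. Hence $\sum_jn_jf_\gamma(j)^2\le m(\gamma)$. Different components share no device, so the $f_\gamma$ have disjoint supports.

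Draw independent uniform signs $\sigma_\gamma$. At device $j$, let $y$ have mean $\theta_j:=\frac13\sum_\gamma\sigma_\gamma f_\gamma(j)$, and let $u$ be uniform and independent of $y$. The constant model $w$ has loss $(1-w\theta_j)/2$, and all other models have loss $1/2$. Since $|\theta_k-\theta_j|\le2d_{kj}/3$, Assumption~\ref{as:disc} holds.

Let $P_\gamma^\pm$ be the law of the data at the devices of $\gamma$ when $\sigma_\gamma=\pm1$. Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ (see \cite{tsybakov}) gives
\[
\int\min(dP_\gamma^+,dP_\gamma^-)\ge\frac12\prod_j\Big(1-\frac{f_\gamma(j)^2}9\Big)^{n_j}
\ge\frac12e^{-2m(\gamma)/9}\ge e^{-m(\gamma)}.
\]
So the data can be generated as follows. Each component is \emph{erased} with probability $e^{-m(\gamma)}$, independently of the signs and of the other components. The data of an erased component are drawn from a law that does not depend on its sign. The data of the other components are drawn from the residual laws. Let $T^-$ be the union of the erased components.

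Condition on $T^+$, the erasures, the unerased signs, the data and the output of the learner. The erased signs are still uniform, so flipping all of them preserves the conditional law. For any model, the excess losses under $\theta_k$ and $-\theta_k$ add up to $|\theta_k|$. Each $H_i(k)$ is connected, so $F_k(T^-)>0$ implies that $k$ belongs to an erased component and that $|\theta_k|\ge F_k(T^-)/3$. The regrets before and after the flip thus add up to at least $\nl{F(T^-)}/3$. Hence, for all $t>0$,
\begin{equation}\label{eq:lb2}
\Prob\big[\Reg_\Lambda(\hat W)\ge t/6\big]\ge\tfrac12\Prob\big[\nl{F(T^-)}\ge t\big].
\end{equation}

\emph{Step 4: the erased set dominates a product measure.} For a set $S$ of cells, let $J(S):=\Prob[T^+\cap S=\emptyset,\ T^-=\emptyset]>0$. The event $T^-=S$ occurs exactly when $T^+=S\cup T'$ with $T'\cap\cN[S]=\emptyset$, all components of $S$ are erased, and no component of $T'$ is erased. Summing over $T'$ gives
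\begin{equation}\label{eq:J}
\Prob[T^-=S]=e^{-2m(S)}e^{-m(S)}J(\cN[S]).
\end{equation}
Consider a configuration counted in $J(S)$ in which a cell $u$ lies in a component $\gamma$ of $T^+$. Deleting $\gamma$ gives another configuration counted in $J(S)$, and the probability of the first is at most $e^{-2m(\gamma)}$ times that of the second. By Proposition~\ref{prop:cells}(d),
\[
J(S\cup\{u\})\ge(1-e^{-m_u})J(S)\ge\exp(-2e^{-m_u})J(S).
\]
For $v\notin S$, add $v$ and the cells touching it to $\cN[S]$, one at a time. By Proposition~\ref{prop:cells}(c), this multiplies $J$ by at least $\exp(-2m_v-2/e)\ge e^{-3m_v}$. So \eqref{eq:J} gives $\Prob[T^-=S\cup\{v\}]\ge e^{-6m_v}\Prob[T^-=S]$. The conditional probability of $v\in T^-$ given all other cells is therefore at least $e^{-7m_v}$, and
\begin{equation}\label{eq:Tminus}
\mathrm{Ber}(e^{-7m_v})\preceq T^-.
\end{equation}

\emph{Step 5: comparison with $Z$.} Realise $|g_j|^2/n_j$ as the first arrival time of a Poisson process of rate $n_j$, independently over $j$. Let $T^*$ contain a cell $v$ of level $i$ if no process $j\in v$ has an arrival in $(9r_{i+1}^2,9r_i^2]$. Different cells use disjoint sets of devices or disjoint time intervals. So these events are independent, and each has probability at most $e^{-7m_v}$. By \eqref{eq:Tminus}, $T^*\preceq T^-$.

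Suppose that $k\in A_i$ and $Z_k>134r_i$. Every device $j$ in a cell of $H_i(k)$ has $d_{kj}\le131r_i$, and hence $|g_j|/\sqrt{n_j}>3r_i$. Thus $H_i(k)\subseteq T^*$. Now take the largest $i$ with $k\in A_i$ and $Z_k\le134r_i$; the value $i=0$ qualifies. Then either $\rho_k>r_{i+1}$ or $F_k(T^*)\ge r_{i+1}$. With $C_1:=134\cdot130$, this gives
\begin{equation}\label{eq:ZF}
Z\le C_1\big(\rho+F(T^*)\big)\preceq C_1\big(\rho+F(T^-)\big).
\end{equation}

\emph{Step 6: conclusion.} Let $z:=\Pen(\Lambda,3\delta)$, so that $\Prob[\nl Z>z]\le3\delta\le\Prob[\nl Z\ge z]$. Let $g'$ be an independent copy of $g$, with corresponding vector $Z'$. The variables $\sqrt2\min\{|g_j|,|g_j'|\}$ have the same law as the $|g_j|$, and the vector built from them is at most $\sqrt2\min\{Z,Z'\}$. Hence $\Prob[\nl Z>\sqrt2z]\le9\delta^2\le\delta$, that is, $\Pen(\Lambda,\delta)\le\sqrt2z$.

If $z<2C_1\nl\rho$, then $\nl\rho+\Pen(\Lambda,\delta)\le3C_1\nl\rho$, and \eqref{eq:lb1} proves the claim.

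Otherwise, $\nl\rho+\Pen(\Lambda,\delta)\le2z$. By \eqref{eq:ZF}, $\nl{F(T^-)}\ge z/(2C_1)$ with probability at least $3\delta$. By \eqref{eq:lb2}, the regret is at least $z/(12C_1)$ with probability at least $3\delta/2$.

In both cases the theorem holds with $c=1/(144C_1)$. \qed

\section{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}
Let $\eta:=(\log N)^{-1/4}\le1$ and $D:=1/(4\eta\sqrt\nu)$, with $\nu$ large enough that $D\le1/4$. The network consists of $N/2$ pairs. Each pair has a \emph{leaf} with $\nu$ samples and a \emph{hub} with $N\nu$ samples, at distance $D$. All other distances between distinct devices are $1$. For each leaf $k$, the set $\Lambda$ contains the mixture that spreads weight $1-\eta/2$ uniformly over the leaves and puts a further $\eta/2$ on $k$.

The models are the constants $\pm1$ with the zero-one loss, and the profile is the inverse square root. Let $\mu_k:=\cL_k(+1)$, and let $\xi_k$ be the error of its weighted estimate. The supremum in the statement equals $\nl\xi$.

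Each leaf has $\rho_k\le\nu^{-1/2}$. Bound $Z_k$ through the leaf itself in the uniform part of the mixture, and through its hub in the other part. Since $\E\max_j|g_j|\le\sqrt N$,
\[
\E\nl Z\le\nu^{-1/2}+\frac\eta2\big(D+\nu^{-1/2}\big)\le2\nu^{-1/2}.
\]
This proves the first claim. Now fix $\alpha$, and let $G$ be the set of leaves with $\alpha_{kk}\ge3/4$.

Suppose first that $|G|\le N/4$. Set $\mu=1/2$ at the hubs and $\mu_k=1/2+\sigma_kD$ at the leaves, with independent uniform signs. For a leaf $k\notin G$,
\[
\E|\xi_k|\ge|\E\sigma_k\xi_k|=(1-\alpha_{kk})D\ge D/4.
\]
So $\E\nl\xi\ge D/16$ for some choice of signs, as required.

Suppose next that $|G|>N/4$. Set $\mu=1/2$ everywhere, and let $\zeta_j:=\hL(+1,S_j)-1/2$. Averaging over the data outside $G$ and using Jensen's inequality gives
\[
\E\max_{k\in G}|\xi_k|\ge\E\max_{k\in G}\Big|\sum_{j\in G}\alpha_{kj}\zeta_j\Big|\ge\frac12\E\max_{k\in G}|\zeta_k|.
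\]
The last step evaluates the sum at an index $k$ that maximises $|\zeta_k|$. By the central limit theorem and the standard lower bound on Gaussian maxima, the right side is at least a constant times $\sqrt{(\log N)/\nu}$ once $\nu$ is large in terms of $N$. Multiplying by $\eta/2$ completes the proof. \qed

\end{document}
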